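# Greedy multi-column coordinate descent via stored orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent for an $m\times n$ least-squares problem stalls when small groups of columns are nearly dependent. Working on the best group of $q$ columns can overcome this, but exhaustive selection examines about $n^q$ groups. For fixed $q$ and any matrix of full column rank, we show that this search can be avoided. After orthogonalization against about $n/\Delta$ stored columns, a list of about $n\Delta^{q-1}$ groups matches exhaustive selection within a factor $2q$. These sizes omit powers of the logarithms of $n$ and of the condition number.

Suppose further that every subset of the columns admits some unknown preconditioner of condition number at most $K$ built from $q$-column groups. Then a randomized recursive version solves the problem to accuracy $\varepsilon$ in $mn^{1+o(1)}\log(2/\varepsilon)$ exact arithmetic operations, provided that $K$ and the logarithm of the condition number are $n^{o(1)}$.

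## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, and consider
$$x_*=\arg\min_{x\in\mathbb R^n}\|b-Ax\|^2. \tag{1.1}$$
A block coordinate descent method chooses an index set $S_k$ and computes
$$x_{k+1}=\arg\min\{\|b-Ax\|:\ x-x_k\text{ is supported in }S_k\}. \tag{1.2}$$
Leventhal and Lewis [2] analyzed the random choice of one index, and Nutini et al. [3] analyzed greedy choices. Both become slow for highly coherent columns. Following Needell and Ward [4], Jin and Li [1] proposed the GDSCD method, which pairs the current greedy column with the preceding one through Gram–Schmidt orthogonalization. Its iteration count in their experiments hardly depends on the coherence.

Pairs cannot resolve every near dependence among three or more columns, so one would like to use the best set of $q$ columns. Such greedy block rules are discussed in [5]. Finding the best set is a sparse approximation problem, which is NP-hard when $q$ is part of the input [6]. For fixed $q$, Kelner et al. [7] improved on enumeration in the related statistical problem, but their exponent still grows like $q$.

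Faster methods are known for two kinds of coherence. If it comes from a few large singular values, these can be removed by block sampling [8, 9], by recursive preconditioning [10], or by keeping a fixed set of columns in every step [11]. If the inverse Gram matrix is an M-matrix, so that pairs suffice, Jambulapati et al. [12] give a nearly linear time solver. Their general framework starts from an explicit family of candidate matrices, whereas there are about $n^q$ possible supports of size $q$.

We ask whether a method can exploit useful groups of $q$ columns without knowing them and without enumerating them. For fixed $q$ we obtain two answers.

* For every matrix, a deterministic method with one stored subspace and one greedily chosen small subspace attains the exhaustive $q$-column rate within a factor $2q$ (Theorem 1).
* Suppose every column subset has a preconditioner of condition number $n^{o(1)}$ built from $q$-column groups, and $A^TA$ has condition number $\exp(n^{o(1)})$. Then a randomized method solves (1.1) in almost linear time $mn^{1+o(1)}\log(2/\varepsilon)$, without forming $A^TA$ (Theorem 2).

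Under the same size restrictions, a preconditioner for the full column set alone already gives a polynomial improvement over fast Gaussian elimination when $m=O(n)$ (Corollary 2). To our knowledge these results are new for every $q\ge3$.

Several ideas are borrowed. The stored subspace is used as in [11]. Reducing correlations by conditioning goes back to correlation rounding [14], and determinants measure the progress of pairwise orthogonalization in [15]. Lemma 5 uses the spread-family argument from the theory of sunflowers [16]. Lemma 6 is a standard Nyström estimate [17], and Lemma 7 is a variant of matrix multiplicative weights [18, 12].

Section 2 collects notation and elementary facts. Sections 3 and 4 present the two methods and their convergence theory. Section 5 gives examples, and Section 6 concludes.

## 2. Notation and preliminaries

The columns of $A$ have unit norm, $n\ge2$, and $G=A^TA$. A bound $\kappa\ge1/\lambda_{\min}(G)$ is known, and $L=\log(8n\kappa)$. We fix $q\ge2$ and put $\delta=1/(2q)$.

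Costs count exact real operations, including random draws. The number $\omega\in(2,3]$ is any exponent such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Constants may depend on $q$ and $\omega$. The accuracy $\varepsilon$ lies in $(0,1)$.

For $S\subseteq[n]$, let $V_S$ be the span of the columns indexed by $S$, and let $P_S$ be the orthogonal projector onto it. Put
$$Q_T=I-P_T,\qquad P_{F|T}=P_{T\cup F}-P_T,\qquad \mu_T(F,F')=\|P_{F|T}P_{F'|T}\|.$$
Thus $P_{F|T}$ projects onto $Q_TV_F$, and $\mu_T$ is the coherence of two groups after orthogonalization against $T$. We write $y|_F$ for $y$ with its entries outside $F$ set to zero. If $y$ vanishes on $T$, then $Q_TAy=Ay'$ with $y'=y$ outside $T$, so
$$\|Q_TAy\|^2\ge\|y\|^2/\kappa. \tag{2.1}$$

With $r_k=A(x_*-x_k)$, step (1.2) reads $r_{k+1}=r_k-P_{S_k}r_k$. Exhaustive selection therefore multiplies $\|r_k\|^2$ by at most $1-\sigma_q^2$, where
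$$\sigma_q=\min_{r\in V_{[n]},\ \|r\|=1}\ \max_{|S|\le q}\|P_Sr\|.$$
This is the $q$-column version of the Hoffman-like constant in [1].

**Definition.** A *$(q,K)$-frame for $U\subseteq[n]$* is a finite family of vectors $y_a$, each with at most $q$ nonzero entries, all in $U$, such that
$$P_U\preceq\sum_a(Ay_a)(Ay_a)^T\preceq KP_U. \tag{2.2}$$
We call $A$, or $G$, *$(q,K)$-local* if every $U$ has such a frame.

On $\mathbb R^U$, condition (2.2) says $G_{UU}^{-1}\preceq\sum_a y_ay_a^T\preceq KG_{UU}^{-1}$. In the terminology of [13], $G_{UU}^{-1}$ is spectrally equivalent to a matrix of factor width at most $q$. Our algorithms are never given the frames.

**Lemma 1.** Suppose that at most $q$ sets $F_i$ have pairwise coherence $\mu_T\le\delta$. If $v_i\in Q_TV_{F_i}$, then $\sum_i\|v_i\|^2\le2\|\sum_iv_i\|^2$.

**Proof.** The cross terms in $\|\sum_iv_i\|^2$ have total absolute value at most $\delta(q-1)\sum_i\|v_i\|^2$. ∎

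**Lemma 2.** Let $\psi_T(F)=\log\det\big(e\kappa\,A_{F\setminus T}^TQ_TA_{F\setminus T}\big)$, with an empty determinant equal to one. Then $0\le\psi_T(F)\le|F|L$, and for $T\subseteq T'$,
$$\psi_T(F)-\psi_{T'}(F)\ge\mu_T(F,T')^2.$$

**Proof.** Gram–Schmidt orthogonalization writes $\psi_T(F)$ as a sum of $|F\setminus T|$ terms $\log(e\kappa d_i^2)$. By (2.1), $1/\kappa\le d_i^2\le1$, so each term lies in $[1,L]$.

If $F\setminus T$ meets $T'$, order the indices in $F\setminus T'$ first. Passing to $T'$ does not increase their terms and removes at least one other term. The decrease is then at least one.

Otherwise, let the columns of $O$ be an orthonormal basis of $Q_TV_F$. The ratio of the new determinant to the old one is $\det(I-O^TP_{T'|T}O)\le1-\mu_T(F,T')^2$. Taking logarithms finishes the proof. ∎

**Lemma 3.** If $0\preceq C_t\preceq I$ and $v_{t+1}=(I-C_t)v_t$, then $\|v_\tau-v_0\|^2\le\sum_{t<\tau}v_0^TC_tv_0$.

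**Proof.** We have $v_{t+1}-v_0=(I-C_t)(v_t-v_0)+C_t(-v_0)$. Convexity of the square, applied in an eigenbasis of $C_t$, gives $\|v_{t+1}-v_0\|^2\le\|v_t-v_0\|^2+v_0^TC_tv_0$. ∎

We also use two standard facts.

**(G)** [19] Let $0<\eta<1$, and let $\Pi$ have $k\ge Cq/\eta^2$ rows and independent $N(0,1/k)$ entries. Then $|\|\Pi v\|^2-\|v\|^2|\le\eta\|v\|^2$ on any fixed subspace of dimension at most $q$, with probability at least $1-2e^{-ck\eta^2}$.

**(C)** [20] Let $X_i$ be independent random matrices of order at most $n$, with $0\preceq X_i\preceq\rho I$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-ne^{-1/(8\rho)}$.

## 3. The greedy method with a stored subspace

Lemma 1 shows that a near dependence among a few groups forces two of them to be coherent. If a group has few coherent partners, we can list its unions with all of them. If it has many, we store one partner. By Lemma 2, the second case can occur only a few times for each group.

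Give each set $F$ the weight $\pi(F)=\Delta^{-|F|}$, and put $R=\lceil16q^4L\rceil+1$.

**Algorithm 1** (construction of the stored set and the list).

*Input:* $U\subseteq[n]$ with $u=|U|$, and $1\le\Delta\le u$.

Start with $T=\emptyset$, and let $\mathcal F_1$ consist of the singletons of $U$. For each stage $p=1,\dots,q$, set $\mathcal F_{p+1}=\mathcal F_p$ and perform $R$ rounds of the following steps.

1. Examine all disjoint $F,F'\in\mathcal F_p$ with $|F|+|F'|\le q$. Make them neighbours if $\mu_T(F,F')>\delta$, and do not if $\mu_T(F,F')\le\delta/2$. Either decision is allowed in between.
2. Call $F$ *crowded* if its neighbours have total weight greater than one. For every uncrowded $F$ and each neighbour $F'$, insert $F\cup F'$ into $\mathcal F_{p+1}$.
3. Repeatedly choose a member of $\mathcal F_p$ that neighbours the most crowded sets still lacking a chosen neighbour, until none remain. Add the indices of the chosen members to $T$.
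4. *Only in Section 4:* add to $T$ the union of $\lceil C\log n\rceil$ independent samples, each containing every index of $U$ independently with probability $1/\Delta$.

*Output:* $T_*=T$ and $\mathcal F=\mathcal F_{q+1}$.

Consider a round of stage $p$ that changes $T$ to $T'$. Call $F$ *active* in this round if $\mu_T(F,T')>\delta/2$. Call $S$ *settled* in this round if it has a partition into inactive members of $\mathcal F_p$ with pairwise coherence $\mu_T\le\delta$.

**Lemma 4.** Every nonempty $S\subseteq U$ with $|S|\le q$ is settled in some round. Moreover:

* $|\mathcal F|=O(L^qu\Delta^{q-1})$;
* each round examines $O(L^{2q}u^2\Delta^{q-2})$ pairs;
* Step 3 stores $O(L^{q+2}u/\Delta)$ indices in total.

**Proof.** By Lemma 2, a set of size at most $q$ is active in at most $4qL/\delta^2=16q^3L$ rounds. Step 3 makes every crowded set active.

Partition $S$ into singletons. Suppose that at stage $p$ its parts belong to $\mathcal F_p$. There are at most $q$ parts, so in some round of this stage none is active. If $S$ is not settled in that round, two parts are neighbours. Neither is crowded, so their union enters $\mathcal F_{p+1}$. We merge them and pass to the next stage. If $S$ has not been settled earlier, only one part remains at stage $q$, and $S$ is settled then.

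The initial total weight is $u/\Delta$. Since $\pi(F\cup F')=\pi(F)\pi(F')$, one round adds at most the total weight of $\mathcal F_p$. The final weight is therefore at most
$$\Omega=(R+1)^qu/\Delta.$$
There are at most $\Omega\Delta^j$ members of size $j$, which proves the first two bounds.

If $k$ crowded sets remain in Step 3, weighted averaging gives a member that neighbours more than $k/\Omega$ of them. So one round makes at most $1+\Omega\log|\mathcal F|$ choices. Since $\log|\mathcal F|=O(\log n)$ and there are $qR$ rounds, the last bound follows. ∎

Each iteration of the next method works on two subspaces: the stored one and a small one chosen greedily.

**Algorithm 2** (greedy descent with a stored subspace).

*Input:* $G$, $A^Tb$, $1\le\Delta\le n$, and an initial vector.

1. Run Algorithm 1 on $[n]$, without Step 4. Put $T=T_*$ and $H=A^TQ_TA=G-G_{:,T}G_{TT}^{-1}G_{T,:}$.
2. Apply (1.2) with the set $T$, obtaining $x_0$. Put $s=A^Tb-Gx_0$.
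3. At each iteration, choose $E$ among the sets $F\setminus T$, $F\in\mathcal F$, to maximize $s_E^TH_{EE}^{-1}s_E$. Put $d=H_{EE}^{-1}s_E$, add $d$ to $x_E$, and subtract $H_{:,E}d$ from $s$.
4. At termination, recover $x_T$ by applying (1.2) with the set $T$.

We write $x_k$ for the iterate with its entries in $T$ recovered. Step 3 is then exactly (1.2) on $T\cup F$.

**Theorem 1.** For every $A$ of full column rank, Algorithm 2 satisfies
$$\|r_k\|^2-\|r_{k+1}\|^2\ge\frac1{2q}\max_{|S|\le q}\|P_Sr_k\|^2, \tag{3.1}$$
and hence
$$\|x_*-x_k\|_G^2\le\Big(1-\frac{\sigma_q^2}{2q}\Big)^k\|x_*-x_0\|_G^2 .$$
Given $G$ and $A^Tb$, an iteration costs $O(L^qn\Delta^{q-1})$ operations. All remaining work costs $L^{O(1)}(n^\omega\Delta^{2-\omega}+n^2\Delta^{q-2})$.

Conversely, there is an initial vector from which every sequence of steps (1.2) with $|S_k|\le q$ needs at least $1/(4\sigma_q^2)$ steps to halve the error in the $G$-norm.

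**Proof.** The residual $r_k$ is orthogonal to $V_{T_*}$, and the left side of (3.1) equals $g^2$, where $g=\max_{F\in\mathcal F}\|P_{T_*\cup F}r_k\|$.

Let $v\in V_S$ be a unit vector, with $|S|\le q$. Take a round in which $S$ is settled, with stored set $T\subseteq T_*$ and parts $F_i$. Write $Q_Tv=\sum_iv_i$ with $v_i\in Q_TV_{F_i}\subseteq V_{T_*\cup F_i}$. Lemma 1 gives
$$|\langle v,r_k\rangle|=\Big|\sum_i\langle v_i,r_k\rangle\Big|\le g\sum_i\|v_i\|\le\sqrt{2q}\,g .$$
This proves (3.1) and the rate.

For nonempty $T$, forming $A^TQ_TA$ from $G$ costs $O(n^2|T|^{\omega-2})$. Each coherence test and each gain then costs $O(1)$. The cost bounds follow from Lemma 4.

For the converse, take a unit residual $r_0$ attaining $\sigma_q$. Lemma 3 gives $\|r_k-r_0\|^2\le k\sigma_q^2$ for every choice of the sets $S_k$. If $\|r_k\|\le1/2$, the left side is at least $1/4$. ∎

**Corollary 1.** Suppose that $[n]$ has a $(q,K)$-frame and that $G$ and $A^Tb$ are given. A vector with $\|x-x_*\|_G\le\varepsilon\|x_*\|_G$ can be computed deterministically in
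$$L^{O(1)}K\,n^{\omega-(\omega-2)^2/(q+\omega-3)}\log(2/\varepsilon)$$
operations. With classical matrix multiplication, the exponent is $3-1/q$.

**Proof.** Taking traces in (2.2) gives $\sum_a\|Ay_a\|^2\le Kn$. Its lower inequality then gives $\sigma_q^2\ge1/(Kn)$. Apply Theorem 1 with initial vector zero and $\Delta=n^{(\omega-2)/(q+\omega-3)}$. ∎

## 4. The recursive method

To reach almost linear time, we compute $Q_T$ by solving the same kind of problem on $T$. We can afford about $\Delta$ such calls, so many listed groups must act simultaneously. We first prove that they admit bounded weights, and then learn suitable weights by greedy descent on random vectors.

In Lemmas 5–7, $U$ has a $(q,K)$-frame and
$$KL\le\Delta,\qquad \Delta^2<u=|U|.$$
Algorithm 1 now includes Step 4. "With high probability" means that the failure probability is at most any prescribed power of $1/n$, once the sampling constant $C$ is large enough. By the binomial tail bound, Step 4 stores $O(L^2u/\Delta)$ indices with high probability.

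**Lemma 5.** With high probability, there are numbers $w_F\ge0$ such that
$$\sum_{F\in\mathcal F}w_FP_{F|T_*}\succeq P_{U|T_*},\qquad \sum_Fw_F\le2qKu,\qquad w_F\le W_0,$$
where $W_0=8q^3(10q)^qRK\Delta^{2q}$.

**Proof.** Let $S_a$ be the support of the frame vector $y_a$. Fix a round of stage $p$, changing $T$ to $T'$. Say that a set $X$ *shrinks* $E$ if some $v\in V_E$ satisfies
$$\|Q_{T\cup X}v\|^2<\tfrac12\|Q_Tv\|^2 .$$
Call $E\subseteq U$, with $|E|\le q$, *unstable* if one sample from Step 4 shrinks it with probability at least $1/2$. Shrinking is preserved when $X$ grows. Hence, with high probability, $T'$ shrinks every unstable set in every round. We work on this event.

Suppose $S$ is settled in this round, and decompose $Q_Tv=\sum_iv_i$ for $v\in V_S$ along its parts. The parts are inactive, so Lemma 1 gives
$$\|P_{T'|T}v\|^2\le\frac{\delta^2}4\Big(\sum_i\|v_i\|\Big)^2\le\frac1{8q}\|Q_Tv\|^2 .$$
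Thus $S$ has no unstable subset.

Call $a$ *admissible* for the round if $S_a$ has no unstable subset and has a partition into members of $\mathcal F_p$ with pairwise coherence at most $\delta$. Fix one such partition, and for each part $F$ put
$$\beta_{a,F}=\|Q_TA(y_a|_F)\|^2.$$
By Lemma 4, every $a$ is admissible in some round.

Fix $F$. For $E\supseteq F$, let $\beta(E)$ be the sum of $\beta_{a,F}$ over the admissible $a$ that have $F$ as a part and satisfy $S_a\supseteq E$. We claim that
$$\beta(F)\le8q(10q)^qK\Delta^{2q}. \tag{4.1}$$
Assume $\beta(F)>0$, and choose $E\supseteq F$ to maximize $\beta(E)(10q\Delta)^{|E|}$. Then $E$ lies in an admissible support, so it is not unstable. Maximality gives
$$\beta(F)\le(10q\Delta)^q\beta(E),\qquad \beta(E\cup D)\le(10q\Delta)^{-|D|}\beta(E)\quad(D\cap E=\emptyset). \tag{4.2}$$

Draw a fresh sample $X$ as in Step 4. Among the indices $a$ counted by $\beta(E)$, let $I_X$ contain those with $S_a\setminus E\subseteq X$. Put
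$$Y=\sum_{a\in I_X}\beta_{a,F}\Delta^{|S_a\setminus E|}.$$
Then $\mathbb EY=\beta(E)$. With $a,a'$ ranging over the indices counted by $\beta(E)$, (4.2) gives
$$\begin{aligned}
\mathbb EY^2&=\sum_{a,a'}\beta_{a,F}\beta_{a',F}\Delta^{|(S_a\cap S_{a'})\setminus E|}\\
&\le\sum_a\beta_{a,F}\sum_{D\subseteq S_a\setminus E}\Delta^{|D|}\beta(E\cup D)\le e^{1/10}\beta(E)^2 .
\end{aligned}$$
By Chebyshev's inequality, $Y\ge\beta(E)/2$ with probability greater than $1/2$. Since $E$ is not unstable, some such $X$ does not shrink $E$. Fix this $X$.

For $a\in I_X$, the rest of $S_a$ lies in $X$, so $P_{E|T\cup X}Ay_a=Q_{T\cup X}A(y_a|_E)$. Lemma 1, applied to the intersections of $E$ with the parts of $S_a$, now yields
$$\|P_{E|T\cup X}Ay_a\|^2\ge\tfrac12\|Q_TA(y_a|_E)\|^2\ge\tfrac14\beta_{a,F}.$$
The projector on the left has rank at most $q$. Summing and using the upper inequality in (2.2), we obtain
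$$qK\ge\tfrac14\sum_{a\in I_X}\beta_{a,F}\ge\tfrac14\Delta^{-q}Y\ge\tfrac18\Delta^{-q}\beta(E).$$
Together with (4.2), this proves (4.1).

Assign each $a$ to one round in which it is admissible. Define $w_F=q\sum_a\beta_{a,F}$, using the assigned partitions. There are $qR$ rounds, so (4.1) gives $w_F\le W_0$. Lemma 1 and (2.2) give $\sum_Fw_F\le2q\sum_a\|Ay_a\|^2\le2qKu$. Finally, for $r\in Q_{T_*}V_U$,
$$\|r\|^2\le\sum_a\langle Ay_a,r\rangle^2\le q\sum_a\sum_F\beta_{a,F}\|P_{F|T_*}r\|^2 .$$
This is the required operator inequality. ∎

Take $T=T_*$. For each $F\in\mathcal F$, choose vectors $z_j$ supported in $F\setminus T$ such that the vectors $g_j=Q_TAz_j$ form a basis of $Q_TV_F$ with Gram eigenvalues in $[1/2,2]$. Let $M\le q|\mathcal F|$ be their total number, and put
$$N=4q^2Ku,\qquad W=\min(2W_0,N).$$
Giving each basis vector of $F$ the weight $2w_F$, we obtain
$$\|g_j\|^2\le2,\qquad \sum_jw_j^*g_jg_j^T\succeq P_{U|T},\qquad 0\le w_j^*\le W,\qquad \sum_jw_j^*\le N. \tag{4.3}$$
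Whenever $T$ is enlarged below, we keep $z_j$ and redefine $g_j=Q_TAz_j$. Multiplication on both sides by the new $Q_T$ shows that (4.3) remains valid. The weights $w_j^*$ are unknown.

**Lemma 6.** Let $w_j\ge0$ have sum $N'>0$. Draw $k=\lceil C(u/\Delta)\log n\rceil$ independent indices with probabilities $w_j/N'$, and add the supports of the corresponding $z_j$ to $T$. With high probability, the new vectors satisfy
$$\sum_jw_jg_jg_j^T\preceq(N'\Delta/u)\,P_{U|T}.$$

**Proof.** Before the enlargement, put $B=\sum_jw_jg_jg_j^T$, $\widehat B=(N'/k)\sum_ig_{j_i}g_{j_i}^T$ and $\lambda=N'\Delta/u$. On $V_U$, the matrices
$$k^{-1}(B+\lambda I)^{-1/2}\big(N'g_{j_i}g_{j_i}^T+\lambda I\big)(B+\lambda I)^{-1/2}$$
have mean $I/k$ and norm at most $3u/(k\Delta)$. By (C), $\widehat B+\lambda I\succeq(B+\lambda I)/2$ with high probability. On the range of the new $P_{U|T}$, the quadratic form of $\widehat B$ vanishes. There we obtain $v^TBv\le\lambda\|v\|^2$. ∎

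Apply Lemma 6 with all weights equal to one. We then have $\sum_jg_jg_j^T\preceq\Lambda I$, where $\Lambda=M\Delta/u$. Put
$$h=\lceil N/W\rceil,\qquad \tau=\lceil8W\Lambda\log(8MW)\rceil,\qquad \zeta=\frac1{64hW^2}.$$
Starting from $Z_0=[g_1,\dots,g_M]$, perform the following *greedy training* for $t=0,\dots,\tau-1$. Obtain nonnegative estimates $\widetilde\ell_j$ of the scores $\ell_j=\|Z_t^Tg_j\|^2$ such that
$$\ell_j/2-\zeta\le\widetilde\ell_j\le2\ell_j+\zeta. \tag{4.4}$$
Let $J_t$ index the $\min(h,M)$ largest estimates, and set
$$C_t=\Lambda^{-1}\sum_{j\in J_t}g_jg_j^T,\qquad Z_{t+1}=(I-C_t)Z_t .$$
The matrices $Z_t$ are kept implicitly through the sets $J_t$.

**Lemma 7.** The weights $w_j=(4/\Lambda)\,|\{t:j\in J_t\}|$ satisfy
$$\sum_jw_jg_jg_j^T\succeq P_{U|T},\qquad \sum_jw_j=O(Ku\log n).$$

**Proof.** Since $w_j^*\le W$ and $\sum_jw_j^*\le hW$, the greedy choice gives $W\sum_{j\in J_t}\widetilde\ell_j\ge\sum_jw_j^*\widetilde\ell_j$. By (4.3) and (4.4),
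$$\sum_{j\in J_t}\ell_j\ge\frac{\|Z_t\|_F^2}{4W}-2h\zeta .$$
As long as $\|Z_t\|_F^2\ge1/(4W)$, the right side is at least $\|Z_t\|_F^2/(8W)$. Since $0\preceq C_t\preceq I$, in that case
$$\|Z_{t+1}\|_F^2\le\|Z_t\|_F^2-\Lambda^{-1}\sum_{j\in J_t}\ell_j\le\Big(1-\frac1{8W\Lambda}\Big)\|Z_t\|_F^2 .$$
The norm never increases, and $\|Z_0\|_F^2\le2M$. Hence $\|Z_\tau\|_F^2\le1/(4W)$.

By (4.3), $Z_0Z_0^T\succeq P_{U|T}/W$. The product $(I-C_{\tau-1})\cdots(I-C_0)$ therefore has norm at most $1/2$ on $Q_TV_U$. Lemma 3 gives $\sum_tC_t\succeq P_{U|T}/4$, which is the first assertion. The second follows from $\sum_jw_j\le4h\tau/\Lambda=O(N\log(8MW))$ and $MW=n^{O(1)}$. ∎

Put $\xi=(2n\kappa)^{-C_1}$, where $C_1$ is a sufficiently large constant. A *solver for $U$* is a linear map $\mathcal S_U$ that vanishes on $V_U^\perp$, returns vectors supported in $U$, and satisfies $\|A\mathcal S_U-P_U\|\le\xi$.

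**Algorithm 3** (construction of a solver for $U$).

If $|U|\le\Delta^2$, use a QR factorization of $A_U$. Otherwise proceed as follows. Whenever $T$ changes, construct $\mathcal S_T$ recursively and use $I-A\mathcal S_T$ for $Q_T$.

1. Run Algorithm 1. In each round, compute coherences from a fresh Gaussian sketch $\Pi Q_TA_U$ with $\lceil C\log n\rceil$ rows, omitting the columns in $T$. Use the threshold $3\delta/4$.
2. Take another such sketch. Obtain the $z_j$ by Gram–Schmidt orthonormalization of the sketched columns of each $F\setminus T$.
3. Enlarge $T$ by Lemma 6 with unit weights.
4. Perform greedy training. Estimate $\ell_j$ by averaging $\langle g_j,Z_t\gamma\rangle^2$ over $\lceil C\log n\rceil$ fresh standard Gaussian vectors $\gamma$.
5. Enlarge $T$ by Lemma 6 with the learned weights $w_j$. Put $\Lambda'=(\Delta/u)\sum_jw_j$.

To apply $\mathcal S_U$ to $b$, start from $x=0$ and repeat the following three updates $\lceil2\Lambda'\rceil\lceil\log_2(1/\xi)\rceil$ times:
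$$\begin{aligned}
x&\leftarrow x+\mathcal S_T(b-Ax),\\
x&\leftarrow x+\frac1{\Lambda'}\sum_jw_jz_jz_j^TA^T(b-Ax),\\
x&\leftarrow x+\mathcal S_T(b-Ax).
\end{aligned}\tag{4.5}$$

**Theorem 2.** Let $q$ be fixed and let $A$ be $(q,K)$-local. Given only $A,b,q,K,\kappa$ and $\varepsilon$, one can compute, with probability at least $1-1/n$, a vector with $\|x-x_*\|_G\le\varepsilon\|x_*\|_G$ in
$$mn\,\exp\Big(O\big(\sqrt{\log n\,\log(KL)}\big)\Big)\log(2/\varepsilon)$$
operations. If $K$ and $\log\kappa$ are at most $n^{o(1)}$, this is $mn^{1+o(1)}\log(2/\varepsilon)$.

**Proof.** We first analyze one level, assuming that the solvers for its stored sets are correct.

*Exact projections.* Suppose for the moment that $Q_T$ is applied exactly. By (G) and a union bound, each sketch has distortion at most $\delta/40$ on all spaces $Q_TV_S$ with $|S|\le q$. Even distortion $\delta/20$ changes a coherence by at most $3\delta/20$. So Step 1 makes valid decisions, and Step 2 produces valid bases.

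For each $j$, the variable $\langle g_j,Z_t\gamma\rangle$ is Gaussian with variance $\ell_j$. Hence (G) also gives (4.4), without the additive term. Lemmas 5–7 show that after Step 5,
$$P_{U|T}\preceq B:=\sum_jw_jg_jg_j^T\preceq\Lambda'P_{U|T},\qquad \Lambda'=O(K\Delta\log n).$$
The updates (4.5) multiply the error $P_Ub-Ax$ by $P_{U|T}-B/\Lambda'$. Thus $\lceil2\Lambda'\rceil$ repetitions have norm at most $e^{-2}$.

*Inexact projections.* By (2.1), $\|z_j\|^2\le2\kappa$. With high probability, the training vectors $\gamma$ and the projections of the sketch rows onto $V_U$ have norm $n^{O(1)}$.

Using $I-A\mathcal S_T$ for $Q_T$ therefore changes each sketch, each vector $Z_0\gamma$, each factor $I-C_t$, and the error operator of (4.5) by at most $(n\kappa)^{O(1)}\xi$. The exact factors are contractions, and every product of them has $n^{O(1)}$ terms. The products, and hence the estimated scores, also change by at most $(n\kappa)^{O(1)}\xi$.

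For large $C_1$, the sketch distortion stays below $\delta/20$ by (2.1), and (4.4) holds. Also, $\lceil2\Lambda'\rceil$ repetitions of (4.5) have norm at most $1/2$ on $V_U$. All corrections are linear, are supported in $U$, and vanish for $b\perp V_U$. So $\mathcal S_U$ is a solver with the same accuracy $\xi$.

*Cost of one level.* Put $\Gamma=KL\le\Delta$. A sum $\sum_jc_jg_j$, or all products $\langle g_j,v\rangle$, needs one call to $\mathcal S_T$ and $O(mu+M)$ other operations. Training therefore needs $O(\tau^2\log n)$ calls. By Lemmas 4, 6 and 7 and the inequality $u\le m$, there is a constant $c\ge2$ such that:

* at most $\Gamma^c$ stored sets occur, each of size at most $\Gamma^cu/\Delta$;
* apart from constructing their solvers, the construction uses at most $\Delta^c$ calls and $\Delta^cmu$ other operations;
* an application of $\mathcal S_U$ uses at most $\Gamma^c\Delta$ calls and $\Delta^cmu$ other operations.

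*Recursion.* Choose $\log\Delta=2c\sqrt{\log n\log\Gamma}$. If $\Delta^2\ge n$, QR factorization already has the stated cost. Otherwise $\Gamma<n$ and $\Delta\ge\Gamma^{2c}$. Each stored set then has size at most $u/\sqrt\Delta$, and it has a frame because $A$ is local. The recursion depth is at most $J=\lceil2\log n/\log\Delta\rceil$.

Let $mu\,\alpha_i$ and $mu\,\chi_i$ bound the application and construction costs for sets of recursion depth at most $i$. We may take $\alpha_0=O(1)$, $\chi_0=O(\Delta^2)$, and
$$\alpha_{i+1}=\Gamma^{2c}\alpha_i+\Delta^c,\qquad \chi_{i+1}=\chi_i+\Delta^c(\alpha_i+1).$$
Consequently
$$\alpha_J+\chi_J=O\big(J^2\Delta^{2c}\Gamma^{2cJ}\big)=\exp\big(O(\sqrt{\log n\log\Gamma})\big).$$
There are $n^{O(1)}$ random events in the whole recursion. A union bound gives the stated probability. Finally, starting from zero, apply $x\leftarrow x+\mathcal S_{[n]}(b-Ax)$ a total of $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

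Frames for proper subsets were needed only for the recursion. Without them we still obtain the following bound, in which $G$ is not given.

**Corollary 2.** Suppose $m=O(n)$, $[n]$ has a $(q,K)$-frame with $K$ known, and $KL=n^{o(1)}$. For some $\eta=\eta(q,\omega)>0$, the conclusion of Theorem 2 holds with cost $O(n^{\omega-\eta}\log(2/\varepsilon))$. This applies in particular to every square $A$ with $L=n^{o(1)}$ whose inverse has at most $q$ nonzero entries per column, in unknown positions.

**Proof.** Use one level of Algorithm 3, forming and inverting each $G_{TT}$ directly. The cost is at most $n^{o(1)}\big(n(n/\Delta)^{\omega-1}+n^2\Delta^c\big)\log(2/\varepsilon)$. Take $\Delta=n^{(\omega-2)/(c+\omega-1)}$. For the last assertion, the columns of $A^{-1}$ form a $(q,1)$-frame. ∎

## 5. Examples

Locality is unchanged by column scaling, so the Gram matrices in this section need not have unit diagonal.

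**Proposition 1.**

1. If $G$ is $(q,K)$-local and $\gamma_1G\preceq G'\preceq\gamma_2G$ with $\gamma_1>0$, then $G'$ is $(q,K\gamma_2/\gamma_1)$-local.
2. A direct sum of $(q,K)$-local matrices is $(q,K)$-local.
3. If $G$ is $(q,K)$-local and $B$ has $k$ columns, then $G+BB^T$ is $((k+1)q,K)$-local. This also holds for $q=1$.
4. If $G^{-1}$ is diagonally dominant, then $G$ is $(2,1)$-local.

**Proof.** The first two statements follow from the definition.

For the third, restrict to $U$ and let the frame vectors be the columns of $Y$. Put $\widehat G=(YY^T)^{-1}$ and $D=Y^TB$. Then $(G+BB^T)/K\preceq\widehat G+BB^T\preceq G+BB^T$. The Woodbury formula gives
$$(\widehat G+BB^T)^{-1}=Y(I+DD^T)^{-1}Y^T.$$
Now $z^T(I+DD^T)^{-1}z$ is the squared distance from $\binom z0$ to the range of $\binom DI$. Write this distance as a ratio of Gram determinants and apply the Cauchy–Binet formula. It becomes a sum of squares of linear forms, each involving at most $k+1$ entries of $z$. Multiplying their coefficient vectors by $Y$ gives the frame.

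For the fourth, $G_{UU}^{-1}$ is a Schur complement of $G^{-1}$ and is again diagonally dominant. It is therefore a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. ∎

**Nearly parallel columns.** Before normalization, the test matrices of [1] have the form $\alpha\mathbf 1\mathbf 1^T+\beta E$, where $E$ has standardized uniform entries. By parts 1 and 3 they are $(2,K)$-local, with $K$ the squared condition number of $[\mathbf 1,E]$. This $K$ does not depend on their coherence.

**Nested clusters.** Take $d$ nested partitions of the indices. Starting from a positive diagonal matrix, add for every cluster a positive semidefinite matrix of rank at most $k$ supported on that cluster. The result is $((k+1)^d,1)$-local, whatever the number of clusters and the sizes of the added terms. For fixed $k$ and $d$, Theorem 2 applies without knowledge of the partitions. It still applies if the exact structure is hidden by multiplying $A$ on the left by an unknown well-conditioned matrix.

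**Graphical models with latent factors.** The inverse of a diagonally dominant positive definite matrix, plus any positive semidefinite matrix of rank $k$, is $(2k+2,1)$-local.

**Truncated powers.** For $0<t_1<\dots<t_n\le1$, the Gram matrix of the functions $(t_i-t)_+^p$ in $L_2(0,1)$ is $(p+2,K_p)$-local, where $K_p$ depends only on the degree $p$. To see this, take the knot $0$ with multiplicity $p+1$, followed by the knots $t_i$, $i\in U$. The associated B-splines form a basis of $V_U$, and each combines at most $p+2$ truncated powers. By de Boor's stability theorem, their $L_2$-normalizations have condition number bounded in terms of $p$ alone [21, Ch. 5].

**Smaller groups do not suffice.** The matrix $G_\epsilon=(1+\epsilon)I-\mathbf 1\mathbf 1^T/q$ of order $q$ is $(q,1)$-local. For the error $\mathbf 1$, the energy is $q\epsilon$ and the normal residual is $\epsilon\mathbf 1$. Every proper principal submatrix has eigenvalues at least $1/q$, so $\sigma_{q-1}^2\le q\epsilon$. By Theorem 1, for $q\ge3$ every method of the form (1.2) with fewer than $q$ columns, including GDSCD, can need $1/(4q\epsilon)$ steps. A direct sum of $n/q$ copies remains $(q,1)$-local, although a fixed fraction of its eigenvalues exceed the smallest by a factor greater than $1/\epsilon$. Locality is thus a different assumption from having few large singular values.

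## 6. Conclusions

For fixed $q$, orthogonalization against a stored set of columns reduces exhaustive $q$-column selection to a short list, for every matrix of full column rank. When every column subset has a well-conditioned frame of $q$-column combinations and $\log\kappa=n^{o(1)}$, recursion gives an almost linear time solver that is never told those combinations.

The results are complexity bounds in exact arithmetic. Their constants grow rapidly with $q$, and we report no numerical experiments. Whether a frame for the full column set alone permits almost linear time is not settled here; Corollaries 1 and 2 give only a polynomial saving in that case.
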